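# Identifying monotone μ-formulas by merging twins

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Angluin's theorem that membership queries suffice to identify a monotone μ-formula (read-once formula) in polynomial time. The proof has two steps. A search that keeps two vectors per variable finds the variables on which the formula depends. Applied to restrictions of the formula, the same search reveals two variables that can be merged into one. The proof needs no minimal implicants or consequents, no canonical form, and no graph decomposition. A separate section refines the algorithm to $O(n^2)$ queries, matching the bound of Angluin, Hellerstein and Karpinski.

## 1 Definitions

### 1.1 Formulas

Fix a set of $n$ boolean variables. A *vector* $a$ gives each variable $X$ a value $a_X\in\{0,1\}$. For a bit $b$, put $\bar b=1-b$. We write $\circ_0$ for AND and $\circ_1$ for OR, so that one input equal to $b$ forces a gate $\circ_b$ to output $b$.

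A *monotone μ-formula* is one of the constants $\top,\bot$, or an expression built from variables by binary AND and OR gates in which no variable occurs twice. Binary gates lose no generality, since a wider gate can be split and adjacent gates of the same kind can be recombined. A formula other than $\top,\bot$ has value $b$ whenever all its variables have value $b$.

### 1.2 Restrictions and relevant variables

If $U$ is a variable or a set of variables, $a[U\leftarrow b]$ is the vector $a$ with its coordinates in $U$ set to $b$. The *restriction* $f[U\leftarrow b]$ is the function $a\mapsto f(a[U\leftarrow b])$. Propagating the constants through the gates shows that a restriction of a monotone μ-formula is again given by a monotone μ-formula.

A *witness pair* for $X$ consists of two vectors that differ only at $X$ and give $f$ different values. If such a pair exists, $X$ is *relevant* to $f$. The set of relevant variables is $R(f)$.

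### 1.3 Exact identification

A *membership query* presents a vector $a$ and receives $f(a)$, where $f$ is the unknown formula. An algorithm *exactly identifies* $f$ if it outputs a μ-formula computing the same function. It knows the $n$ variables, but not which of them occur in $f$. A query to a restriction of $f$ can be answered by one query to $f$.

## 2 Previous results on monotone μ-formulas

The theorem we prove is Theorem 17 of Angluin [1]. Her proof works from the root down. It characterizes the minimal sets that can replace a variable in a minimal implicant or consequent, and uses them to split the formula at its root.

Hellerstein and Karpinski [8] gave an $O(n^3)$ algorithm based on a combinatorial characterization of read-once functions. Angluin, Hellerstein and Karpinski [2] obtained $O(n^2)$ queries. The textbook treatment of their result by Golumbic and Gurvich [7] finds a minimal implicant and a minimal consequent through each relevant variable, uses these to compute the graph of pairs that share a minimal implicant, and then decomposes that graph.

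Several ideas used below come from earlier work.

- Witness pairs are the justifying assignments of Bshouty, Hancock, Hellerstein and Karpinski [3]. Finding one by walking between two vectors is standard, and growing a set of known relevant variables is also part of the algorithm in [2, 7].
- Chistikov [4] identifies read-once functions with additional oracles that report which variables are relevant to restrictions.
- Chistikov and Voronenko [5, Lemma 2] certify that variables are irrelevant by checking that they have no effect at any vector of a checking test, that is, a set of vectors that determines an entire read-once hypothesis. Our stopping rule is of this kind.
- Merging twins is the familiar way to reduce a cograph [6].

The simplification comes from Lemma 1: one arbitrary witness pair per known variable is enough for the stopping rule, before anything is known about the shape of the formula. Once relevance can be computed, a merge is justified by a truth table with four rows. No result from these papers is used in the proofs.

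## 3 Learning monotone μ-formulas

### 3.1 Finding the relevant variables

The following procedure keeps a set $U$ of variables not yet known to be relevant, and a set $P$ of vectors containing a witness pair for every other variable.

*Relevant*$(f)$

1. Let $U$ contain all the variables, and let $P$ contain just the vector of all 0's.
2. Look for $a\in P$ and $b\in\{0,1\}$ with $f(a)\ne f(a[U\leftarrow b])$. If there are none, return the variables outside $U$.
3. Change $a$ into $a[U\leftarrow b]$ one coordinate at a time, stopping when the value of $f$ changes. The last two vectors are a witness pair for some $X\in U$. Add them to $P$, remove $X$ from $U$, and go to step 2.

**Lemma 1** *The variables occurring in a monotone μ-formula $f$ are exactly its relevant variables, and the procedure Relevant returns them after $O(n^2)$ queries.*

*Proof.* Step 3 is executed at most $n$ times, so $|P|\le 2n+1$ and the query bound follows. Every variable returned is relevant, and every relevant variable occurs in $f$. It remains to show that no variable of the final set $U$ occurs in $f$.

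Suppose one does. Then $f(0,\dots,0)\neq f(1,\dots,1)$, so step 3 was executed at least once. Thus $f$ contains both a variable in $U$ and a variable outside $U$. Take a smallest subformula that does so. Up to the order of its inputs it is $g\circ_b h$, where all variables of $g$ are outside $U$ and all variables of $h$ are in $U$.

Setting $U$ to $b$ forces $h$, and hence $g\circ_b h$, to equal $b$. A variable $X$ of $g$ occurs nowhere else, so it is irrelevant to $f[U\leftarrow b]$. But the procedure stopped, so $f[U\leftarrow b]$ agrees with $f$ on $P$, and $P$ contains a witness pair for $X$. This is a contradiction. Q.E.D.

### 3.2 Twins

Call two distinct variables $X,Y\in R(f)$ *$b$-twins* if setting either one to $b$ makes the other irrelevant:
$$Y\notin R(f[X\leftarrow b])\quad\text{and}\quad X\notin R(f[Y\leftarrow b]).$$

**Lemma 2** *A monotone μ-formula $f$ with at least two variables has a pair of $b$-twins for some $b$. If $X,Y$ are any $b$-twins, then substituting $X\circ_b Y$ for $X$ in $f[Y\leftarrow\bar b]$ gives the function $f$.*

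*Proof.* A deepest gate of $f$ has the form $X\circ_b Y$ for two variables $X,Y$. Both are relevant by Lemma 1, and setting either to $b$ fixes the value of the gate. So they are $b$-twins.

Now let $X,Y$ be any $b$-twins. Fix the other variables arbitrarily, and regard $f$ as a function $\varphi(X,Y)$. The definition of twins gives
$$\varphi(b,\bar b)=\varphi(b,b)=\varphi(\bar b,b).$$
On these three inputs $X\circ_b Y=b$, and on the fourth input $(\bar b,\bar b)$ we have $X\circ_b Y=\bar b$. Hence $\varphi(X,Y)=\varphi(X\circ_b Y,\bar b)$ on all four. Q.E.D.

### 3.3 The main procedure

*Learn*$(f)$

1. Compute $R(f)$ with *Relevant*. If it is empty, return the constant $f(0,\dots,0)$. If it is $\{X\}$, return $X$.
2. Compute $R(f[X\leftarrow b])$ with *Relevant* for every $X\in R(f)$ and both bits $b$. From these sets, choose a bit $b$ and $b$-twins $X,Y$.
3. Call *Learn*$(f[Y\leftarrow\bar b])$, replace $X$ in the resulting formula by $(X\circ_b Y)$, and return the result.

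**Theorem 3** *Using only membership queries, the deterministic procedure Learn exactly identifies every monotone μ-formula over $n$ variables in time polynomial in $n$. Its output is a monotone μ-formula.*

*Proof.* We use induction on $|R(f)|$. Step 1 is correct by Lemma 1. If $|R(f)|\ge2$, step 2 finds twins by Lemmas 1 and 2. The restriction $f[Y\leftarrow\bar b]$ has fewer relevant variables than $f$, so the recursive call returns a monotone μ-formula for it. By Lemma 1 that formula does not contain $Y$. The substitution therefore produces a monotone μ-formula, which computes $f$ by Lemma 2.

There are $O(n)$ levels of recursion, each with at most $2n+1$ calls to *Relevant*. Storing the values fixed so far reduces each query to one query to the original formula. Thus there are $O(n^4)$ queries, and the remaining work is also polynomial. Q.E.D.

## 4 Reducing the number of queries

The proof of Angluin's theorem is complete. This section shows that the same merging procedure also attains the sharper bound of [2], if it reuses information between merges.

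For distinct $X,Y\in R(f)$, say that $Y$ *$b$-masks* $X$ if $X\notin R(f[Y\leftarrow b])$. Step 2 of *Learn* needs only the table of this relation.

A *$b$-probe* for $X$ is a vector $a$ with $a_X=f(a)=b$ such that changing any one coordinate from $b$ to $\bar b$ changes $f$. Probes correspond to the minimal implicants and consequents of [1], and we find them by the greedy method used there. Start with the member of a witness pair for $X$ on which $f=b$. In one pass, change each coordinate from $b$ to $\bar b$ if $f$ stays equal to $b$. By monotonicity, the change at $X$ is refused, and every refused change remains impossible afterwards. This gives a probe in $O(n)$ queries.

**Lemma 4** *Let $f$ be a monotone μ-formula, let $X,Y\in R(f)$ be distinct, and let $a$ be a $b$-probe for $X$. Put $c=a[X\leftarrow\bar b]$. Then $Y$ $b$-masks $X$ if and only if $f(c[Y\leftarrow b])=b$.*

*Proof.* Exchanging 0 with 1 and AND with OR if necessary, we may assume $b=1$. Thus $f(a)=1$ and $f(c)=0$. If $Y$ 1-masks $X$, then $f(c[Y\leftarrow1])=f(a[Y\leftarrow1])=1$.

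Conversely, suppose $f(c[Y\leftarrow1])=1$. At $c$, raising either $X$ or $Y$ changes $f$, so it changes every subformula containing the raised variable from 0 to 1. Consider the gate whose inputs $g$ and $h$ contain $X$ and $Y$ respectively. It follows that $g(c)=h(c)=0$, that $h(c[Y\leftarrow1])=1$, and that the gate is an OR.

Since $h(a)=h(c)=0$, lowering a variable of $h$ in $a$ cannot change $f$. As $a$ is a probe, all variables of $h$ are therefore 0 in $a$, and also in $c$. So $h=1$ when $Y$ is its only variable equal to 1. By monotonicity, setting $Y$ to 1 forces $g\vee h$ to 1 and makes $X$ irrelevant. Q.E.D.

**Theorem 5** *The procedure Learn can be implemented with $O(n^2)$ membership queries and $O(n^3)$ time.*

*Proof.* Run *Relevant* once, turn its witness pairs into a 0-probe and a 1-probe for each relevant variable, and fill in the masking table by Lemma 4. This takes $O(n^2)$ queries.

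Consider a merge of $b$-twins $X,Y$, and put $f'=f[Y\leftarrow\bar b]$. By Lemma 2, $f$ comes from $f'$ by substituting $X\circ_bY$ for $X$. The same substitution takes $f'[Z\leftarrow d]$ to $f[Z\leftarrow d]$ for every bit $d$ and every $Z\ne X,Y$. Hence $R(f')=R(f)-\{Y\}$, and table entries involving neither $X$ nor $Y$ are unchanged.

For each stored $d$-probe $a$ of a variable $Z\ne Y$, set
$$a'=a[X\leftarrow a_X\circ_b a_Y][Y\leftarrow\bar d].$$
Then $f'(a')=f(a)=d$. Changing a coordinate of value $d$ other than $X$ changes $f'$, just as it changed $f$. If neither $a_X$ nor $a_Y$ is $d$, then $a'_X=\bar d$ and $Z\neq X$. Otherwise, changing one of them from $d$ to $\bar d$ changes $f$, so it changes $X\circ_bY$ from $d$ to $\bar d$. In that case $a'_X=d$, and changing it changes $f'$. In both cases $a'$ is a $d$-probe for $Z$ in $f'$.

So the probes are updated without queries, and the at most $4n$ table entries involving $X$ are recomputed with one query each. There are fewer than $n$ merges, giving $O(n^2)$ queries in all. For each merge, forming the queries, updating the probes and scanning the table for twins take $O(n^2)$ time. Q.E.D.

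## 5 Comments

Angluin's extension to general μ-formulas with membership and relevant possibility queries [1, Corollary 20] first finds the sign of each literal and then calls the monotone algorithm. The procedure *Learn* can serve as that algorithm unchanged. Her results on μ-DNF formulas and on equivalence queries are independent of the theorem treated here.

Disjunctions of disjoint two-variable conjunctions already give $2^{\Omega(n\log n)}$ different functions, so $\Omega(n\log n)$ membership queries are necessary. The present argument does not narrow the gap between this bound and Theorem 5.
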